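# Global Convergence Guarantees for Anchored Adversarial Training of Norm-Bounded Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $\ell_2$ adversarial training of bias-free (leaky) ReLU networks of bounded path norm, with no oracle for the inner problem. In both loops we replace derivatives by their averages along a segment ending at a random *anchor*. The resulting variant of the projected gradient descent (PGD) attack finds a *globally* $\tau$-optimal perturbation of radius $\nu$. For networks of unit path norm and any depth, width and input dimension, it needs $\exp(O(1+\nu^2/\tau^2))$ gradient evaluations. This exponent is optimal for first-order attacks on ReLU networks of depth three.

We then give an end-to-end guarantee for any fixed depth, any number of classes and any distribution whose perturbed inputs lie in the unit ball. Anchored training of a sufficiently wide tree-structured network matches, up to $\epsilon$, the true robust margin loss of every unit-norm network of that depth whose margins are reduced by $\tau$. The cost is linear in the dimension, polynomial in $1/\epsilon$, and exponential in $\tilde O(1/\tau^2)$. Under Gap-ETH, this last exponent is optimal up to logarithms for algorithms that output a ReLU network in the class.

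## 1 Introduction

Adversarial training [MMS+18] alternates between attacking a network and updating it on the attacked input. Both steps are non-convex problems, and both are handled by gradient methods. A failure of the first step is hard to detect, because a network can resist the attack used to train it and remain vulnerable to others [ACW18]. A guarantee of robustness therefore has to account for the attack as well as for the training.

Many analyses assume that an optimal attack is available. An exception is [Ano23], the starting point of this paper, which analyzes the two loops together. That result concerns two-layer networks and linearly separable binary data. It also counts an attack only if it misclassifies with confidence $\beta$, where $\beta$ is proportional to the attack radius times the norm of the network. Rescaling the network shrinks $\beta$ and the outputs equally, so it does not remove the restriction. The case $\beta=0$ and the multiclass case are left open there.

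Behind these questions is a broader one. Can gradient steps solve both problems of adversarial training globally, for deep networks and for data with no special structure, and at what cost? We answer it for $\ell_2$ perturbations and bias-free networks of bounded path norm, using modified gradient steps. Our contributions are the following.

1. We introduce *anchored PGD* and prove that it converges to a global optimum of the attack problem. The number of restarts is governed by the Gaussian width of the set of input gradients. For networks of bounded path norm, this is independent of depth, width and dimension (Theorem 3.1).
2. We show that anchored PGD is universal. It competes with every first-order attack that works for all functions whose gradient variation obeys a given bound up to rotation. It loses a factor of four in accuracy, and a factor in queries that is polynomial in the inverse relative accuracy, up to logarithms (Theorem 3.2).
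3. We apply anchors to backpropagation and obtain a guarantee for the true robust error ($\beta=0$). It holds at any fixed depth, for any number of classes and for any bounded distribution. The required width is exponential in the inverse squared normalized margin, up to logarithms (Theorem 3.3 and Corollary 3.4).
4. We prove lower bounds for ReLU networks. Attacks that query only inside the perturbation ball, as PGD does, need exponentially many queries in the dimension. Our exponent is optimal for first-order attacks and, under Gap-ETH and up to logarithms, for training algorithms that output a network in the class (Theorem 4.1).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the unit ball of $\mathbb R^d$, and $\Pi_{\mathcal C}$ for Euclidean projection onto $\mathcal C$. Also, $[m]=\{1,\dots,m\}$ and $(t)_+=\max\{t,0\}$. The vector $\xi$ is standard Gaussian, and $\theta$ is uniform on the unit sphere. For a random variable $X$, we put $\|X\|_4=(\mathbb EX^4)^{1/4}$. The notation $\tilde O$ hides logarithmic factors at fixed depth.

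### 1.1 Related Work

**Linear models.** For halfspaces the optimal attack has a closed form, and robust learning is well understood [CRWP19, MGDS20, ZFG21]. With agnostic noise, proper learners already need time exponential in a power of the inverse margin, under standard complexity assumptions [DKM20].

**Non-linear models.** The analyses in [GCL+19, ZPD+20] bound the loss against whichever attack is used in training. Li and Telgarsky [LT23] reach the optimal robust test error with an ideal adversary. Guarantees without an oracle are known for sparse coding data [AL21], for quadratic threshold functions through semidefinite programming [ADV19], and in the $\beta$-relaxed setting of [Ano23]. Small adversarial perturbations are also known to exist for random networks [BBC21, DM26].

**Learning without an adversary.** The closest work in method is that of Zhang, Lee, Wainwright and Jordan [ZLWJ15]. They learn the same recursively defined class at depth $L$ in time $\mathrm{poly}(d)\exp(\tilde O(\epsilon^{-2L}))$, for Lipschitz losses that need not be convex. They also observe that a random vector of large norm can imitate an optimal weight vector on a sample. Our anchors rest on the same phenomenon. Kernel methods give improper learners [GKKT17], and [GKMR21] gives lower bounds of the form $2^{\Omega(1/\epsilon^2)}$ for proper learning under Gap-ETH.

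**Sources of the techniques.** Averages of gradients along segments are known as integrated gradients [STY17], and have been used empirically to build transferable attacks [HK22]. Sampling one point of a segment is a tool for finding stationary points of non-smooth functions [CMO23]. Eldan [Eld18] uses the Gaussian width of the gradient set as a complexity measure, and random embeddings exploit related low-dimensional structure in global optimization [CMO21]. Our anchors for deep layers use multilevel Monte Carlo [Gil08, SW23] and resemble the randomized descriptions of networks in [DG19].

Three features distinguish our result from that of [Ano23].

- The attack error can be made arbitrarily small relative to the norm of the network.
- The benchmark is the best norm-bounded deep network, and no separability is assumed.
- In exchange, we change both update rules and require a wide network, whereas [Ano23] uses plain SGD in the outer loop at any width.

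Section 2 describes the setting and the algorithms. Section 3 states the convergence results and proves the main theorem from a regret lemma. Section 4 states the lower bounds, and Section 5 discusses limitations. The remaining proofs are in the appendix.

## 2 Preliminaries

Let $\sigma(t)=\max\{\alpha t,t\}$ with $\alpha\in[0,1]$, and set $\sigma'(0)=\alpha$. The networks of unit path norm [NTS15, ZLWJ15] are defined by
$$
\mathcal N_1=\{z\mapsto \langle w,z\rangle: w\in\mathbb B\},\qquad
\mathcal N_{l+1}=\Big\{\sum_j a_j\,\sigma(h_j):\ h_j\in\mathcal N_l,\ \sum_j|a_j|\le1\Big\}.
$$
The sums are finite but of unrestricted length. Every $h\in\mathcal N_l$ is $1$-Lipschitz and vanishes at the origin.

The class $\mathcal N_L$ contains each output of every network $W_L\sigma(\cdots\sigma(W_1z))$ with $\prod_l\|W_l\|_F\le 1$. To see this, suppose the $j$-th preactivation of layer $l$ lies in $v_j\mathcal N_l$, with $v_j\ge0$. By homogeneity, the $j$-th preactivation of the next layer lies in $(|W_{l+1}|v)_j\,\mathcal N_{l+1}$, where absolute values are entrywise. Moreover $\||W_{l+1}|v\|\le\|W_{l+1}\|_F\|v\|$.

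Let $\mathcal D$ be a distribution on $\mathbb R^d\times[K]$ and let $\Delta(x)=\{\delta:\|\delta-x\|\le\nu\}$. Our only assumption on the data is that $\|x\|+\nu\le1$ almost surely. For a classifier $f=(f_1,\dots,f_K)\in\mathcal N_L^K$, the robust margin and the robust error are
$$
M_f(x,y)=\min_{k\ne y}\ \min_{\delta\in\Delta(x)}\frac{f_y(\delta)-f_k(\delta)}2\in[-1,1],\qquad
\varepsilon_{\rm rob}(f)=\mathbb P\{M_f(x,y)\le0\}.
$$

**The attack.** An *objective* is a function $F:\mathbb R^d\to\mathbb R$ together with a bounded Borel field $\nabla F$ such that
$$
F(z')-F(z)=\int_0^1\langle\nabla F(z+\rho(z'-z)),\,z'-z\rangle\,d\rho\qquad\text{for all }z,z'. \tag{1}
$$
Our networks satisfy (1) with the gradient computed by backpropagation (compare [BP21]). Indeed, outside finitely many points of a segment, each preactivation is locally affine and is either nonzero or locally zero. The chain rule along the segment holds in both cases.

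A point $\delta\in\Delta(x)$ is *$\tau$-optimal* if $F(\delta)\le\min_{\Delta(x)}F+\tau$. A *first-order attack* is a randomized algorithm that accesses $F$ only through queries of $(F(z),\nabla F(z))$. Its output counts as one of its queries. Define
$$
b_F(u)=\sup_{z,z'\in\mathbb R^d}\langle\nabla F(z)-\nabla F(z'),u\rangle,\qquad \omega(F)=\mathbb E\,b_F(\xi).
$$
The seminorm $b_F$ measures how much the slope of $F$ in a given direction can vary. We call $\omega(F)$ the *gradient width*.

**Lemma 2.1.** *Every $F\in\mathcal N_L$ satisfies $\|\nabla F\|\le1$ and $\omega(F)\le2$.*

**Algorithm 1** `Atk`: Anchored PGD

> **Input:** objective $F$, point $x$, anchor distribution, step size $\eta_{\tt atk}$, steps $n$, restarts $N$
>
> **repeat** $N$ times, independently:
>
> 1. Draw an anchor $g\in\mathbb R^d$ and set $\delta_1=x$.
> 2. For $j=1,\dots,n$, draw $\rho_j\sim\mathrm{Unif}[0,1]$ and set
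> $$\delta_{j+1}=\Pi_{\Delta(x)}\big(\delta_j-\eta_{\tt atk}\nabla F(\delta_j+\rho_j(g-\delta_j))\big).$$
>
> **Output:** the iterate with the smallest value of $F$ over all runs

Taking $\rho_j=0$ gives ordinary PGD. The iterates always lie in $\Delta(x)$, but the anchor is typically far outside it.

**The trained network.** A *unit of level $1$* computes $h(z)=\langle w,z\rangle$ and starts from $w=0$. A *unit of level $l+1$* has $m$ children $h_1,\dots,h_m$ of level $l$ and computes
$$
h(z)=\sum_{r=1}^m a_rs_r\,\sigma(h_r(z)).
$$
The signs $s_r$ are uniformly random and fixed. The vector $a$ lies in the probability simplex and starts at the uniform vector. The classifier consists of $K$ units of level $L$. For $L=2$, each is an ordinary two-layer network of width $m$.

Each child also has a fixed random *anchor function* $g_r$, which is used only during training. We define random functions $A_{l,i}$ for $l\ge1$ and $i\ge0$. Put $A_{l,0}=0$. For $i\ge1$, put $A_{1,i}(z)=2^{-i}\langle\xi,z\rangle$ and
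$$
A_{l+1,i}=\sum_{j=1}^{i+1}\frac1{n_{ij}}\sum_{q=1}^{n_{ij}}s^{(j,q)}\Big[\sigma\big(A^{(j,q)}_{l,j}\big)-\sigma\big(A^{(j,q)}_{l,j-1}\big)\Big],
\qquad n_{ij}=3(i+1)4^{\,i+1-j}. \tag{2}
$$
All uniform signs and all copies on the right are independent. Given a precision $i$, each child of level $l$ receives an independent copy of $A_{l,i}$. For $L=2$ the anchors are just Gaussian linear functions.

Training replaces the derivative of $\sigma$ by the secant slope
$$
\sigma[p,q]=\frac{\sigma(p)-\sigma(q)}{p-q}\in[0,1],\qquad \sigma[p,p]=\sigma'(p).
$$
For $\lambda\in[-1,1]$ and $\delta\in\mathbb B$, the operation `Update`$(\lambda,\delta)$ acts on a unit as follows, with step size $\eta=2^{-i}$.

- At level $1$, set $w\leftarrow\Pi_{\mathbb B}(w+\eta\lambda\delta)$.
- At a higher level, first compute $p_r=h_r(\delta)$ for all $r$. Multiply $a_r$ by $\exp(\eta\lambda s_r\sigma(p_r))$ and renormalize. Then apply `Update`$(\lambda s_r\,\sigma[p_r,g_r(\delta)],\ \delta)$ to each child $r$.

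A unit of level $l$ therefore always lies in $\mathcal N_l$.

**Algorithm 2** `AdvTr`: Anchored Adversarial Training

> **Input:** convex loss $\ell$ with a subgradient $\ell'$, slack $\tau$, precision $i$, width $m$, iterations $T$
>
> Initialize $K$ units of level $L$, forming $f^1$.
>
> **for** $t=1,\dots,T$:
>
> 1. Draw $(x_t,y_t)\sim\mathcal D$.
> 2. For each $k\ne y_t$, run `Atk` at $x_t$ on $(f^t_{y_t}-f^t_k)/2$. Let $\mu_t$ be the smallest value found, attained by class $k_t$ at the point $\delta_t$.
> 3. Set $\lambda_t=-\ell'(\mu_t-\tau/2)$.
> 4. Apply `Update`$(\lambda_t/2,\delta_t)$ to unit $y_t$ and `Update`$(-\lambda_t/2,\delta_t)$ to unit $k_t$, giving $f^{t+1}$.
>
> **Output:** $\hat f=f^t$ for a uniformly random $t\in[T]$

Attacking each wrong class separately follows [GUQ+19].

## 3 Main Results

We begin with the inner loop.

**Theorem 3.1 (Global convergence of Algorithm 1).** *Let $G,\omega,\tau>0$ and $\zeta\in(0,1)$. Let $F$ be an objective with $\|\nabla F\|\le G$ and $\omega(F)\le\omega$. Run Algorithm 1 with anchors $g=x+\frac{\tau}{4\omega}\xi$, and with positive integers $n,N$ and a step size satisfying*
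$$
n\ge\frac{36\nu^2G^2}{\tau^2},\qquad \eta_{\tt atk}=\frac{\nu}{G\sqrt n},\qquad N\ge4\exp\Big(\frac{8\nu^2\omega^2}{\tau^2}\Big)\log\frac1\zeta .
$$
*Then its output is $\tau$-optimal with probability at least $1-\zeta$.*

For a particular objective, the gradient width may overstate the difficulty. With anchors of random scale, the algorithm adapts to the whole seminorm $b_F$.

**Theorem 3.2 (Universality of Algorithm 1).** *Let $F$ be an objective with $\|\nabla F\|\le G$, let $0<\tau\le\nu G$, and let $\zeta\in(0,1)$. Let $\mathcal F$ consist of all objectives $F'$ such that $\|\nabla F'\|\le G$ and $b_{F'}\le b_F\circ U$ for some orthogonal matrix $U$. Suppose that some first-order attack, which may depend on $b_F$ and $x$, uses at most $Q$ queries and finds a $\tau$-optimal point of each $F'\in\mathcal F$ with probability at least $1/2$.*

*Run Algorithm 1 on $F$ with $n$ and $\eta_{\tt atk}$ as in Theorem 3.1. Use anchors $g=x+\nu e^{\chi}\theta$, where $\chi$ is standard Cauchy and independent of $\theta$. Then the output is $4\tau$-optimal with probability at least $1-\zeta$, provided that*
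$$
N\ge 8\pi Q\,\frac{\nu G}{\tau}\Big(1+\log^2\frac{8Q\sqrt d\,\nu G}{\tau}\Big)\log\frac1\zeta .
$$

Our main result concerns the two loops together.

**Theorem 3.3 (Convergence of Algorithm 2).** *Let $L,K,T\ge2$ and $\tau\in(0,1]$. Let $\ell:\mathbb R\to\mathbb R$ be convex, non-increasing and $1$-Lipschitz. Set*
$$
i=\lceil\log_2(4L/\tau)\rceil,\qquad C=6\cdot4^i\big(17(i+L)^2\big)^{L-2},
$$
*and take any width $m\ge T^4e^C$. Run `Atk` with the parameters of Theorem 3.1 for $G=1$, $\omega=2$, accuracy $\tau/2$ and $\zeta=1/T$. Then, for every $\mathcal D$ with $\|x\|+\nu\le1$ almost surely,*
$$
\mathbb E\,\mathbb E_{\mathcal D}\,\ell\big(M_{\hat f}(x,y)\big)\ \le\ \inf_{f^*\in\mathcal N_L^K}\mathbb E_{\mathcal D}\,\ell\big(M_{f^*}(x,y)-\tau\big)+\frac{16KL^2\log m}{\tau T},
$$
*where the outer expectation is over the sample and the algorithm.*

For fixed $L$ we have $C=O(\tau^{-2}\log^{2L-4}(2/\tau))$, which is $O(\tau^{-2})$ when $L=2$. Taking $\tau=\gamma/2$ and $\ell(s)=(\tau-s)_+$, and dividing by $\tau$, gives a bound on the robust error.

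**Corollary 3.4.** *Let $\gamma\in(0,1]$. With these choices, and under the assumptions of Theorem 3.3,*
$$
\mathbb E\,\varepsilon_{\rm rob}(\hat f)\le 2\inf_{f^*\in\mathcal N_L^K}\mathbb E_{\mathcal D}\Big(1-\frac{M_{f^*}(x,y)}{\gamma}\Big)_++\frac{64KL^2\log m}{\gamma^2T}.
$$
*In particular, fix $L$ and suppose that some $f^*\in\mathcal N_L^K$ has robust margin at least $\gamma$ almost surely. Then $T=\tilde O(K/(\gamma^4\epsilon))$ samples and width $m=\lceil T^4e^C\rceil$ give $\mathbb E\,\varepsilon_{\rm rob}(\hat f)\le\epsilon$.*

**Computational Complexity.** A forward and backward pass through a unit costs $O(dm^{L-1})$ arithmetic operations. By Lemma A.2, evaluating its anchors costs at most a factor $O(C)$ more. With the smallest admissible $n$ and $N$, each attack uses $O(\tau^{-2}e^{128\nu^2/\tau^2}\log T)=O(e^C\log T)$ passes. The total cost is thus $O(dKm^L)$. At fixed depth, the last assertion of Corollary 3.4 is achieved at cost
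$$
d\cdot(K/\epsilon)^{O(1)}\cdot\exp\big(O(\gamma^{-2}\log^{2L-4}(2/\gamma))\big).
$$
The same bound with $\tau$ in place of $\gamma$ makes the last term of Theorem 3.3 at most $\epsilon$. The sample size, the width and the number of gradient steps do not depend on $d$.

**The Threshold $\beta$.** Consider the two-layer networks of [Ano23], with $m$ output weights $\pm\kappa$ and $\|W\|_F=1$. They satisfy $b_F(u)\le(1-\alpha)\kappa\sum_r|\langle w_r,u\rangle|$, so $\omega=(1-\alpha)\kappa\sqrt m$ bounds their gradient width. The condition imposed there is exactly $\beta\ge2\nu\omega$. Theorem 3.1 gives accuracy $O(\nu\omega/\sqrt{\log N})$ with constant probability. The earlier threshold is therefore the scale reached with a constant number of restarts.

**Other Architectures.** Theorem 3.1 does not use the form of $\mathcal N_L$. If $F(z)=H(W_1z)$ for an objective $H$ with $\|\nabla H\|\le1$, then $b_F(u)\le2\|W_1u\|$, and so $\omega(F)\le2\|W_1\|_F$.

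**A Universal First-Order Adversary.** Madry et al. [MMS+18] proposed, on empirical grounds, that PGD is universal among first-order attacks. Theorem 3.2 proves a worst-case version of this statement for anchored PGD. The same statement is false for PGD. A single ReLU has constant gradient width, so $Q=O(1)$ at accuracy $\nu/12$. Yet Theorem 4.1(a) shows that PGD needs $e^{\Omega(d)}$ queries to reach accuracy $\nu/3$, however it is restarted inside the ball.

### 3.1 Proof Sketch

Both loops rest on one inequality. Let $\bar v$ be the average of $\nabla F$ on the segment from $\delta$ to an anchor $g$. Let $\bar v_*$ be its average on the segment from a competitor $\delta_*$ to $g$. Applying (1) to both segments gives
$$
F(\delta)-F(\delta_*)=\langle\bar v,\delta-\delta_*\rangle+\langle\bar v_*-\bar v,\,g-\delta_*\rangle
\le\langle\bar v,\delta-\delta_*\rangle+b_F(g-\delta_*). \tag{3}
$$
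This is the inequality that convexity would provide, with an error that does not depend on $\delta$. The anchor has to be close to $\delta_*$ only in the seminorm $b_F$. The probability that a Gaussian anchor achieves this has a lower bound that does not involve the dimension.

For the activation function, the same calculation gives
$$
\big|\sigma(p_*)-\sigma(p)-\sigma[p,q](p_*-p)\big|=\big|\sigma[p_*,q]-\sigma[p,q]\big|\,|p_*-q|\le|p_*-q|. \tag{4}
$$
Thus a child whose anchor approximates a target preactivation faces an almost linear problem, and the exponential updates let its parent compete with that child.

There are two difficulties. First, good anchors for deep targets must be likely enough, and this is the purpose of (2). Second, the attacked points depend on the anchors through the network, so an anchor that is accurate at each fixed point may be inaccurate at the attacked points. We therefore average over many children and obtain a bound that is uniform over a subspace containing all the attacks.

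**Lemma 3.5.** *Let $i,C,m,T$ be as in Theorem 3.3 and let $\eta=2^{-i}$. Fix $l\le L$, a target $h^*\in\mathcal N_l$, and a subspace $V$ of dimension at most $T$. For a unit of level $l$, there is a random variable $X\ge0$, determined by the signs and anchors inside the unit, such that*
$$
\mathbb EX\le l\Big(\frac{\log m}{\eta}+1\Big)
$$
*and the following holds simultaneously for all sequences $(\lambda_t,\delta_t)_{t\le T}$ in $[-1,1]\times(V\cap\mathbb B)$. If $h^t$ denotes the unit after the first $t-1$ updates, then*
$$
\sum_{t=1}^T\lambda_t\big(h^*(\delta_t)-h^t(\delta_t)\big)\le X+2l\eta\sum_{t=1}^T|\lambda_t|.
$$

*Proof of Theorem 3.3.* Fix $f^*$, and let $V=\mathrm{span}(x_1,\dots,x_T)$. By induction on $t$, all first-layer weights and all attack iterates lie in $V$. Indeed, the weights start at zero, and every input gradient is a linear combination of them. Projection onto $\Delta(x_t)$ or onto $\mathbb B$ maps $V$ into itself. Hence $\delta_t\in V\cap\mathbb B$.

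The subspace $V$ is independent of the signs and anchor functions. Condition on the sample, apply Lemma 3.5 to unit $k$ with target $f^*_k$, and sum over $k$. A unit that is not updated is treated as receiving the signal $0$. Put $\mu_t^*=(f^*_{y_t}(\delta_t)-f^*_{k_t}(\delta_t))/2$. Since $\lambda_t\in[0,1]$ and $2L\eta\le\tau/2$, we obtain
$$
\mathbb E\sum_t\lambda_t\Big(\mu_t^*-\mu_t-\frac\tau2\Big)\le KL\Big(\frac{\log m}\eta+1\Big).
$$
By convexity,
$$
\ell(\mu_t-\tau/2)-\ell(\mu_t^*-\tau)\le\lambda_t(\mu_t^*-\mu_t-\tau/2).
$$
Since $\mu_t^*\ge M_{f^*}(x_t,y_t)$ and $\ell$ is non-increasing, it follows that
$$
\mathbb E\sum_t\ell(\mu_t-\tau/2)\le T\,\mathbb E_{\mathcal D}\,\ell(M_{f^*}-\tau)+KL\Big(\frac{\log m}\eta+1\Big). \tag{5}
$$

Next, condition on $f^t$ and $(x_t,y_t)$. Each objective $(f^t_{y_t}-f^t_k)/2$ lies in $\mathcal N_L$. Apply Lemma 2.1 and Theorem 3.1 to a class $k$ that attains the robust margin. With probability at least $1-1/T$, we have $M_{f^t}(x_t,y_t)\ge\mu_t-\tau/2$. On the remaining event, we still have $M_{f^t}(x_t,y_t)\ge\mu_t-\tau/2-2$. As $f^t$ is independent of $(x_t,y_t)$,
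$$
\mathbb E\,\mathbb E_{\mathcal D}\,\ell(M_{f^t})\le\mathbb E\,\ell(\mu_t-\tau/2)+2/T.
$$
Average over $t$ and use (5). The bounds $2+KL\le KL\log m/\eta$ and $1/\eta\le8L/\tau$ give the stated constant. ∎

## 4 Lower Bounds

We now show that the queries outside the ball and the exponential cost are both needed.

The last part of the next theorem uses the randomized Gap Exponential Time Hypothesis, or Gap-ETH [Din16, MR17]. It asserts that, for some $c>0$, no randomized algorithm running in time $2^{o(n)}$ distinguishes satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from those in which every assignment violates a fraction $c$ of the clauses. By the linear-size gap-preserving reduction to Max-Cut [PY91], it implies the following. For some constant $\lambda\in(0,1)$, no randomized algorithm running in time $2^{o(n)}$ estimates the maximum cut fraction of a multigraph with $n$ vertices and $O(n)$ edges to within $\lambda$, with probability at least $2/3$.

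**Theorem 4.1.** *Let $\alpha=0$.*

*(a) Let $d\ge2$, $\nu>0$ and $x=3\nu e_1$. Suppose a first-order attack queries only points of $\Delta(x)$ and, with probability at least $1/2$, is $\nu/3$-optimal on each $F(z)=-\sigma(\langle w,z\rangle)$ with $\|w\|=1$. Then it needs at least $\frac12e^{(d-1)/18}$ queries.*

*(b) Let $x=0$, and let $k\le d$ be a positive integer with $k<(\nu/(16\tau))^2$. Suppose a first-order attack, with unrestricted query points, is $\tau$-optimal with probability at least $1/2$ on each $F\in\mathcal N_3$. Then it needs at least $\frac12e^{k/8}$ queries.*

*(c) Under Gap-ETH, neither of the following tasks can be performed in time $2^{o(1/\tau^2)}$ times a polynomial in the input size.*

- *Given the weights of $F\in\mathcal N_2$, with $x=0$ and $\nu=1$, find a $\tau$-optimal point with probability at least $2/3$.*
- *For a fixed $L\ge2$, given a finitely supported $\mathcal D$, output $\hat f\in\mathcal N_L^2$ satisfying the conclusion of Theorem 3.3 with its last term replaced by $\tau$. This is already hard for $\nu=0$ and $\ell(s)=1-s$.*

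Part (a) quantifies the familiar problem of inactive ReLUs. The second task in part (c) is a proper learning problem, and its hardness is in the spirit of [DKM20, GKMR21].

## 5 Discussion

For networks of bounded path norm and fixed depth, anchored gradient steps solve both problems of $\ell_2$ adversarial training globally, up to a prescribed slack in the margin. The exponential part of the cost depends only on that slack. Three limitations suggest further work.

**Size of the exponent.** The margins of practical networks are very small after normalization by the path norm, so our bounds do not predict practical running times. We have run no experiments. Theorem 3.2 suggests measuring the seminorm $b_F$ on trained networks, since the attack can be much faster than the bound of Theorem 3.1. Our constant $C$ also grows at least exponentially with the depth, and Theorem 4.1 does not address that dependence.

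**Standard training.** The outer loop uses a tree architecture, secant slopes and exponential updates. We prove nothing about plain SGD on fully connected networks. The attack applies to such networks however they were trained, so it can be combined with other analyses of the outer loop.

**Other threat models.** An $\ell_\infty$ ball of radius $\nu$ has Euclidean radius $\nu\sqrt d$, so the argument for Theorem 3.1 gives no dimension-free bound for it. Inequality (3) does not involve the threat model. It would be useful to identify the networks that admit good anchors in that geometry.

## A Appendix

### A.1 The inner loop

*Proof of Lemma 2.1.* Let $p_h(u)=\sup_z|\langle\nabla h(z),u\rangle|$. At level $1$ we have $p_h(u)=|\langle w,u\rangle|$. If $h=\sum_ja_j\sigma(h_j)$, then $p_h\le\sum_j|a_j|p_{h_j}$. By induction, $p_h(u)\le\|u\|$ and $\mathbb Ep_h(\xi)\le1$. Finally, $b_h\le2p_h$. ∎

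**Lemma A.1.** *Let $\|\nabla F\|\le G$ and $\eta_{\tt atk}=\nu/(G\sqrt n)$. Fix an anchor $g$ and a point $\delta_*\in\Delta(x)$. With probability at least $1/2$, one run of Algorithm 1 satisfies*
$$
\min_{j\le n}F(\delta_j)\le F(\delta_*)+b_F(g-\delta_*)+3\nu G/\sqrt n .
$$

*Proof.* We may assume $\nu>0$. Let $v_j$ be the gradient used at step $j$, and let $\bar v_j$ be its conditional mean given the earlier steps. Projection onto $\Delta(x)$ does not increase the distance to $\delta_*$, so
$$
\|\delta_{j+1}-\delta_*\|^2\le\|\delta_j-\delta_*\|^2-2\eta_{\tt atk}\langle v_j,\delta_j-\delta_*\rangle+\eta_{\tt atk}^2G^2 .
$$
Summing, as in [Zin03], gives $\sum_j\langle v_j,\delta_j-\delta_*\rangle\le\nu G\sqrt n$.

The sum $S=\sum_j\langle\bar v_j-v_j,\delta_j-\delta_*\rangle$ consists of martingale differences, each of variance at most $4\nu^2G^2$. By Cantelli's inequality, $S\le2\nu G\sqrt n$ with probability at least $1/2$. Since $\bar v_j$ is the average gradient on the segment from $\delta_j$ to $g$, averaging (3) over $j$ proves the claim. ∎

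*Proof of Theorem 3.1.* Let $\delta_*$ minimize $F$ on $\Delta(x)$. The set $E=\{u:b_F(u)\le2\omega\}$ is symmetric, and Markov's inequality gives $\mathbb P\{\xi\in E\}\ge1/2$. Put $v=4\omega(\delta_*-x)/\tau$. A change of variables and the symmetry of $E$ give the standard Gaussian shift bound
$$
\mathbb P\{b_F(g-\delta_*)\le\tau/2\}=\mathbb P\{\xi-v\in E\}
=e^{-\|v\|^2/2}\,\mathbb E\big[\mathbb 1_E(\xi)\cosh\langle v,\xi\rangle\big]
\ge\tfrac12e^{-8\nu^2\omega^2/\tau^2}.
$$
Also $3\nu G/\sqrt n\le\tau/2$. By Lemma A.1, each run finds a $\tau$-optimal point with probability at least $p=\frac14e^{-8\nu^2\omega^2/\tau^2}$. All $N$ runs fail with probability at most $e^{-pN}\le\zeta$. ∎

The next proof and the query lower bounds use the following observation.

**Hidden target principle.** Let $F'$ be a random objective whose minimum on $\Delta(x)$ is always less than $-\tau$. Suppose that $(F',\nabla F')=(0,0)$ outside $\{F'<0\}$. Suppose that an attack with $Q$ queries finds a $\tau$-optimal point with probability at least $1/2$. Then some fixed admissible query point $z$ satisfies
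$$
\mathbb P\{F'(z)<0\}\ge\frac1{2Q}.
$$
To see this, run the attack with every answer equal to zero. The resulting queries are independent of $F'$. They coincide with the true queries up to and including the first one in $\{F'<0\}$, and success requires such a query. A union bound finishes the argument.

*Proof of Theorem 3.2.* Write $b=b_F$, so that $b\le2G\|\cdot\|$. Let $\delta_*$ minimize $F$ on $\Delta(x)$. Put $u=\delta_*-x$ and $c=\tau/(2\nu G)\le1/2$. We claim that there is a radius $R_0\in[\tau/(4G),\,4Q\nu\sqrt d]$ such that
$$
\mathbb P\{b(R\theta-u)\le7\tau/2\}\ge\frac1{2Q}\qquad\text{for all }R\in[(1-c)R_0,R_0]. \tag{6}
$$
If $b(u)\le3\tau$, then $R_0=\tau/(4G)$ works by the triangle inequality. So assume $b(u)>3\tau$.

For a uniformly random orthogonal matrix $U$, let
$$
F_U(z)=-\tfrac12\big(5\tau/2-b(U(z-x)-u)\big)_+ .
$$
Set $\nabla F_U=0$ where $F_U=0$. Elsewhere set $\nabla F_U=\frac12U^\top v$, where $v$ is the least-norm subgradient of $b$ at $U(z-x)-u$. This field satisfies (1). Indeed, along a segment a convex function is differentiable almost everywhere, with derivative given by any subgradient, and this derivative vanishes almost everywhere on each level set.

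Every subgradient $v$ of $b$ satisfies $|\langle v,\cdot\rangle|\le b$. Hence $\|\nabla F_U\|\le G$ and $b_{F_U}\le b\circ U$, so $F_U\in\mathcal F$. Its minimum on $\Delta(x)$ is $-5\tau/4$, attained at $x+U^\top u$. The hidden target principle gives a radius $R_0$ with
$$
\mathbb P\{b(R_0\theta-u)<5\tau/2\}\ge\frac1{2Q}.
$$

On this event $b(R_0\theta)>\tau/2$, so $R_0\ge\tau/(4G)$. For the upper bound, let $v$ be a subgradient of $b$ at $u$. Then $\nu\|v\|\ge\langle v,u\rangle=b(u)>3\tau$. On the same event,
$$
R_0|\langle v,\theta\rangle|\le\nu\|v\|+5\tau/2\le2\nu\|v\|.
$$
The elementary bound $\mathbb P\{|\theta_1|\le t\}\le t\sqrt d$ now gives $R_0\le4Q\nu\sqrt d$. Finally, on this event and for $R\in[(1-c)R_0,R_0]$,
$$
b(R\theta-u)\le\frac R{R_0}\,b(R_0\theta-u)+\Big(1-\frac R{R_0}\Big)b(u)\le\frac{5\tau}2+2cG\nu=\frac{7\tau}2 .
$$
This proves (6).

Let $J=\log(8Q\sqrt d\,\nu G/\tau)$. As $R$ ranges over the interval in (6), $\log(R/\nu)$ ranges over an interval of length at least $c$ inside $[-J,J]$. That interval has Cauchy probability at least $c/(\pi(1+J^2))$. By Lemma A.1, each run finds a $4\tau$-optimal point with probability at least
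$$
\frac12\cdot\frac1{2Q}\cdot\frac{c}{\pi(1+J^2)}=\frac{\tau}{8\pi Q\nu G(1+J^2)}.
$$
The runs are independent, and the theorem follows. ∎

### A.2 The outer loop

The *seed* of $A_{l,i}$ is the collection of Gaussian vectors and signs that define it. Put
$$
c_{l,i}=6\cdot4^i\big(17(i+l)^2\big)^{l-1}.
$$

**Lemma A.2.** *Let $l\ge1$ and $i\ge0$.*

*(a) For every $h\in\mathcal N_l$ there is a function $\psi\ge0$ of the seed such that*
$$
\mathbb E\psi=1,\qquad\mathbb E\psi^4\le e^{c_{l,i}},\qquad\mathbb E\big[\psi\,(A_{l,i}(z)-h(z))^2\big]\le4^{-i}\quad\text{for all }z\in\mathbb B.
$$

*(b) The Lipschitz constant $\Lambda$ of $A_{l,i}$ on a fixed subspace of dimension at most $T$ satisfies $\|\Lambda\|_4\le(2(i+l))^{l-1}\sqrt T$.*

*(c) The seed has at most $c_{l,i}$ elements.*

*Proof.* (a) We construct a new law for the seed and let $\psi$ be its density with respect to the original law. For $i=0$, take $\psi=1$ and use $|h(z)|\le1$.

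For $l=1$, $i\ge1$ and $h=\langle w,\cdot\rangle$, shift the mean of $\xi$ to $2^iw$. The mean squared error is then $4^{-i}\|z\|^2$, and $\mathbb E\psi^4=\exp(6\cdot4^i\|w\|^2)$.

Now assume the claim at level $l$ for all precisions, and let $h\in\mathcal N_{l+1}$ and $i\ge1$. Since $0\in\mathcal N_l$, we can write $h=\mathbb E[s^\circ\sigma(h^\circ)]$ for a finitely supported random pair $(s^\circ,h^\circ)\in\{\pm1\}\times\mathcal N_l$. Treat the summands $(j,q)$ of (2) independently. For each, draw a fresh pair $(s^\circ,h^\circ)$ and set its sign to $s^\circ$. Then draw its two seeds independently from the laws for $h^\circ$ at precisions $j$ and $j-1$.

Fix $z\in\mathbb B$. Let $u_j$ be the mean of $s^\circ\sigma(A_{l,j}(z))$ when the seed is drawn from the law for $h^\circ$ at precision $j$. Then $u_0=0$ and $|u_j-h(z)|\le2^{-j}$. Under the new law, a summand with index $j$ has mean $u_j-u_{j-1}$ and second moment at most $(2^{-j}+2^{-j+1})^2=9\cdot4^{-j}$. The means telescope, so the mean squared error is at most
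$$
4^{-(i+1)}+\sum_{j=1}^{i+1}\frac{9\cdot4^{-j}}{n_{ij}}=4^{-(i+1)}+3\cdot4^{-(i+1)}=4^{-i}.
$$

It remains to bound the density. Fixing a uniform sign has a density whose fourth moment is $8$. By Jensen's inequality over $(s^\circ,h^\circ)$, the density for one summand has fourth moment at most $8\exp(c_{l,j}+c_{l,j-1})$. Put $B=6(17(i+l+1)^2)^{l-1}$, so that $c_{l,j}\le B4^j$ for $j\le i+1$. For $j\ge1$ we have $B4^j\ge24$, and therefore
$$
\log8+c_{l,j}+c_{l,j-1}\le1.34\,B4^j .
$$
By independence of the summands,
$$
\log\mathbb E\psi^4\le\sum_{j=1}^{i+1}1.34\,n_{ij}B4^j\le17(i+1)^2B4^i\le c_{l+1,i}.
$$

(b) The case $i=0$ is trivial. For $l=1$ and $i\ge1$, we have $\Lambda=2^{-i}\|P\xi\|$, where $P$ is the projection onto the subspace. Hence $\|\Lambda\|_4\le\frac12(3T^2)^{1/4}\le\sqrt T$. By (2) and Minkowski's inequality, the norm at level $l+1$ is at most $2(i+1)$ times the largest norm at level $l$ over precisions $j\le i+1$. The claim follows by induction.

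(c) The size of the seed obeys the same recursion as $\log\mathbb E\psi^4$ in (a), with $1$ in place of $\log8$ and with value at most $1$ at level $1$. ∎

*Proof of Lemma 3.5.* We use induction on $l$. At level $1$, the telescoping argument in Lemma A.1 gives
$$
\sum_t\lambda_t\langle w^*-w_t,\delta_t\rangle\le\frac1{2\eta}+\frac\eta2\sum_t\lambda_t^2 ,
$$
so $X=1/(2\eta)$ works.

Now consider a unit of level $l+1\le L$. The desired inequality is preserved under convex combinations of targets. We may therefore assume that $h^*=s^\circ\sigma(h^\circ)$ with $s^\circ\in\{\pm1\}$ and $h^\circ\in\mathcal N_l$. Let $X_r$ be the variable supplied by the induction hypothesis for child $r$ and target $h^\circ$. It is independent of $(s_r,g_r)$. Write $e_r(z)=|g_r(z)-h^\circ(z)|$.

Fix any admissible sequence of updates, and let $p_{r,t}=h_r^t(\delta_t)$. We must bound
$$
Y=\sum_t\lambda_t\big(h^*(\delta_t)-h^t(\delta_t)\big)-2(l+1)\eta\sum_t|\lambda_t|
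$$
by a variable that does not depend on the sequence. Note that $Y\le2T$.

*Step 1: comparison with one child.* The gains $u_{r,t}=\lambda_ts_r\sigma(p_{r,t})$ lie in $[-|\lambda_t|,|\lambda_t|]$. The usual analysis of exponential weights [FS97], with Hoeffding's lemma, gives for each $r$
$$
\eta\sum_tu_{r,t}-\log m\le\sum_t\log\sum_{r'}a_{r',t}\,e^{\eta u_{r',t}}\le\eta\sum_t\lambda_th^t(\delta_t)+\frac{\eta^2}2\sum_t\lambda_t^2 .
$$
Suppose that $s_r=s^\circ$. Child $r$ receives the signals $\lambda_{r,t}=\lambda_ts^\circ\sigma[p_{r,t},g_r(\delta_t)]$, and $|\lambda_{r,t}|\le|\lambda_t|$. By (4) and the induction hypothesis, which covers all sequences of signals,
$$
\begin{aligned}
\sum_t\big(\lambda_th^*(\delta_t)-u_{r,t}\big)
&\le\sum_t\lambda_{r,t}\big(h^\circ(\delta_t)-p_{r,t}\big)+\sum_t|\lambda_t|\,e_r(\delta_t)\\
&\le X_r+\sum_t|\lambda_t|\big(2l\eta+e_r(\delta_t)\big).
\end{aligned}
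$$
Combining the two bounds, we obtain
$$
Y\le X_r+\frac{\log m}\eta+\sum_t|\lambda_t|\big(e_r(\delta_t)-\eta\big)\qquad\text{whenever }s_r=s^\circ. \tag{7}
$$

*Step 2: averaging over the children.* Let $\psi$ be the density from Lemma A.2(a) for $h^\circ$. Define
$$
\psi_r=2\cdot\mathbb 1\{s_r=s^\circ\}\,\psi(\text{seed of }g_r).
$$
Since $c_{l,i}\le C$, we have
$$
\mathbb E\psi_r=1,\qquad \|\psi_r\|_4\le2e^{C/4},\qquad \mathbb E[\psi_re_r(z)]\le\eta\quad\text{for each }z\in\mathbb B.
$$
Set
$$
Z=\frac1m\sum_r\psi_r,\qquad
\Gamma=\sup_{z\in V\cap\mathbb B}\Big(\frac1m\sum_r\psi_re_r(z)-\mathbb E[\psi_1e_1(z)]\Big).
$$
Taking $z=0$ shows that $\Gamma\ge0$. Multiply (7) by $\psi_r/m$ and sum over $r$ to get
$$
ZY\le\frac1m\sum_r\psi_rX_r+Z\,\frac{\log m}\eta+T\big(\Gamma+\eta|1-Z|\big).
$$
If $Y\ge0$, then $Y\le ZY+2T|1-Z|$. In all cases, therefore,
$$
Y\le X:=\frac1m\sum_r\psi_rX_r+Z\,\frac{\log m}\eta+T\big(\Gamma+3|1-Z|\big).
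$$
The variable $X$ is nonnegative and does not depend on the sequence. As $\psi_r$ and $X_r$ are independent,
$$
\mathbb EX\le l\Big(\frac{\log m}\eta+1\Big)+\frac{\log m}\eta+T\,\mathbb E\big(\Gamma+3|1-Z|\big).
$$
It remains to show that the last term is at most $1$.

*Step 3: uniform deviations.* First, $\mathbb E|1-Z|\le\|\psi_1\|_4/\sqrt m\le2e^{C/4}/\sqrt m$.

Let $\Lambda_r$ be the Lipschitz constant of $e_r$ on $V$. Since $l\le L-1$, we have $1\le(2(i+l))^{l-1}\le C/24$. Lemma A.2(b) then gives
$$
\|\Lambda_r\|_4\le1+C\sqrt T/24\le C\sqrt T/12.
$$
Let $\xi_1,\dots,\xi_m$ be independent standard Gaussian scalars. Symmetrization, followed by the comparison of Rademacher and Gaussian averages, gives
$$
\mathbb E\Gamma\le\frac{\sqrt{2\pi}}m\,\mathbb E\sup_{z\in V\cap\mathbb B}\sum_r\xi_r\psi_re_r(z).
$$
Condition on the seeds and signs, and put $S^2=\sum_r\psi_r^2\Lambda_r^2$. The increments of this Gaussian process have variance at most $S^2\|z-z'\|^2$. By the Sudakov–Fernique inequality, its expected supremum is at most that of $S\langle\xi,z\rangle$ over $V\cap\mathbb B$, which is at most $S\sqrt T$. Since $\mathbb ES\le\sqrt m\,\|\psi_1\|_4\|\Lambda_1\|_4$, we obtain
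$$
\mathbb E\Gamma\le\sqrt{\frac{2\pi T}m}\cdot2e^{C/4}\cdot\frac{C\sqrt T}{12}\le\frac{CTe^{C/4}}{2\sqrt m}.
$$
Finally, $C/2+6\le e^{C/4}$ because $C\ge24$. Hence
$$
T\,\mathbb E\big(\Gamma+3|1-Z|\big)\le\frac{T^2(C/2+6)e^{C/4}}{\sqrt m}\le\frac{T^2e^{C/2}}{\sqrt m}\le1 .
$$
This completes the induction. ∎

### A.3 Proof of Theorem 4.1

We use the spherical cap bound $\mathbb P\{\theta_1\ge t\}\le e^{-kt^2/2}$, for $0\le t<1$ and $\theta$ uniform on the unit sphere of $\mathbb R^k$ [Bal97].

*(a)* Let $u$ be a uniformly random unit vector orthogonal to $e_1$, and let $w=(6u-e_1)/\sqrt{37}$. Then $F(x+\nu u)=-3\nu/\sqrt{37}<-\nu/3$.

Every $z\in\Delta(x)$ has $z_1\ge2\nu$, and its component orthogonal to $e_1$ has norm at most $\nu$. Thus $F(z)<0$ requires $\langle u,z\rangle>\nu/3$, which has probability at most $e^{-(d-1)/18}$. The hidden target principle gives the claim.

*(b)* Let $P$ be the projection onto a $k$-dimensional subspace, and let $\theta$ be uniform on the unit sphere of that subspace. Then $\|Pz\|=c_k\,\mathbb E|\langle\theta,z\rangle|$ with $c_k\le\sqrt{\pi k/2}$. By the uniform law of large numbers, there are unit vectors $v_1,\dots,v_J$ in the subspace such that
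$$
H(z)=\frac{5c_k}{4J}\sum_{j=1}^J|\langle v_j,z\rangle|\qquad\text{satisfies}\qquad\|Pz\|\le H(z)\le\tfrac32\|Pz\|\quad\text{for all }z.
$$
For a uniformly random unit vector $u$ in the subspace, let
$$
F_u(z)=-\sigma\Big(\frac{\langle u,z\rangle-H(z)/2}{4\sqrt k}\Big).
$$
Using $t=\sigma(t)-\sigma(-t)$ and $|t|=\sigma(t)+\sigma(-t)$, the numerator is a combination of ReLUs with unit weight vectors. Its coefficients have total absolute value $2+5c_k/4\le4\sqrt k$. Hence $F_u\in\mathcal N_3$.

We have $F_u(\nu u)\le-\nu/(16\sqrt k)<-\tau$. For any fixed $z\in\mathbb R^d$, the event $F_u(z)<0$ requires $\langle u,z\rangle>\|Pz\|/2$, which has probability at most $e^{-k/8}$. The hidden target principle again gives the claim.

*(c)* Let $\lambda$ be the constant from Section 4. Take a multigraph on $[n]$ with no isolated vertices, edge set $E$ and maximum cut fraction $c^*$. Put $\pi_p=\deg(p)/(2|E|)$. For $z\in\mathbb R^n$, write $u_p=z_p/\sqrt{\pi_p}$ and
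$$
H(z)=\sum_p\pi_p|u_p|+\frac\lambda{|E|}\sum_{\{p,q\}\in E}|u_p-u_q| .
$$
Let $H^*$ be the maximum of $H$ on $\mathbb B$. It is attained on the sphere, where $\sum_p\pi_pu_p^2=1$. Taking $u$ to be the sign vector of a maximum cut gives $H^*\ge1+2\lambda c^*$.

Conversely, take $z$ on the sphere, let $s_p\in\{\pm1\}$ be the sign of $u_p$, and define $e\ge0$ by
$$
e^2=\sum_p\pi_p(u_p-s_p)^2=2-2\sum_p\pi_p|u_p|.
$$
The triangle and Cauchy–Schwarz inequalities give $H(z)\le1-e^2/2+2\lambda c^*+2\lambda e$. Maximizing over $e$, we obtain
$$
1+2\lambda c^*\le H^*\le1+2\lambda c^*+2\lambda^2 .
$$
Consequently, any $\hat H\in[H^*-\lambda^2,H^*]$ yields an estimate $(\hat H-1)/(2\lambda)$ within $\lambda$ of $c^*$.

Splitting each absolute value into two ReLUs, write $H(z)=\sum_j\beta_j\sigma(\langle v_j,z\rangle)$ with $\|v_j\|=1$ and $\beta_j>0$. Then
$$
B:=\sum_j\beta_j\le(2+4\lambda)\sum_p\sqrt{\pi_p}\le6\sqrt n .
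$$
Set $\tau=\lambda^2/(40\sqrt n)$, so that $1/\tau^2=O(n)$ and $6B\tau<\lambda^2$. The spare factor absorbs the rounding of coefficients to rationals.

For the first task, take $F=-H/B\in\mathcal N_2$. Evaluating $H$ at a $\tau$-optimal point gives a valid $\hat H$.

For the second task, let $x=v_j$ with probability $\beta_j/B$, and let $y=1$. Then $M_f=h(x)$, where $h=(f_1-f_2)/2\in\mathcal N_L$. By induction on $L\ge2$, the function $|h|$ is bounded pointwise by a convex combination of functions $\sigma(\langle w,\cdot\rangle)$ with $w\in\mathbb B$. Hence $\mathbb E_{\mathcal D}M_f\le H^*/B$.

Equality is attained by $f_1=-f_2=\sigma(\langle w,\cdot\rangle)$ for a maximizer $w$ of $H$. This function lies in $\mathcal N_L$ because $\sigma\circ\sigma=\sigma$. The assumed guarantee therefore says that the nonnegative variable $H^*/B-\mathbb E_{\mathcal D}M_{\hat f}$ has mean at most $2\tau$. By Markov's inequality, it is at most $6\tau$ with probability at least $2/3$. In that case $\hat H=B\,\mathbb E_{\mathcal D}M_{\hat f}$ is valid, and it can be computed by evaluating $\hat f$ on the support of $\mathcal D$.

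Either algorithm would thus estimate $c^*$ to within $\lambda$ in time $2^{o(n)}$, contradicting Gap-ETH. ∎
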